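# Strategyproof Aggregation of Linear Utilities and Application to Tight Welfare Bounds for Cardinal Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy can be aligned with a group by eliciting each stakeholder's linear utility over outcomes and optimizing the average. This approach rewards exaggeration. We study what can be achieved, without payments, when truthful reporting must be a dominant strategy. Our main results are two structure theorems for linear utilities with unrestricted weights, a setting that includes cardinal voting over lotteries. First, every strategyproof mechanism is an almost-everywhere limit of sums of single-stakeholder terms and signed binary votes. Second, at almost every profile, its outcome remains feasible after reflection through a point that is additively separable across stakeholders. Neither theorem assumes continuity, unanimity, or ordinality. We apply them to dividing a fixed supply among $d$ uses, with at least $d$ stakeholders whose weights are nonnegative. The best fraction of optimal welfare that a strategyproof mechanism can guarantee is $\Theta(1/\sqrt{d\log d})$ for unit-sum weights, $\Theta(d^{-3/5})$ for Euclidean-normalized weights, and $\Theta(d^{-2/3})$ for unit-range weights. In the last case, the best earlier impossibility bound we know for general mechanisms is $O(\log\log d/\log d)$.

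## 1 Introduction

Preference elicitation lets stakeholders say what an allocation system should achieve and leaves the rest to optimization. Zilberstein et al. (2026) developed such a pipeline for heart transplantation. They learn a linear utility over system-level outcomes from each participant, average the normalized weight vectors, and optimize a policy for the average.

The average maximizes welfare if the participants are sincere. However, a participant who cares somewhat more than the others about one objective can gain by pretending to care about nothing else. Zilberstein et al. mention strategyproof rules as an alternative to averaging. This raises two questions. Which rules are strategyproof, and how much welfare can they retain?

If stakeholders report only rankings of finitely many alternatives, Gibbard (1977) answered the first question. Every strategyproof rule is a mixture of rules that consult one stakeholder and rules that decide between two alternatives. The purpose of eliciting weights, however, is to learn more than a ranking. For mechanisms that use the weights themselves, earlier structure theorems require unanimity, smoothness, or finitely many messages. This has left open whether some other mechanism could use preference intensities truthfully and obtain far more welfare.

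> We prove a structure theorem for all strategyproof mechanisms on the unrestricted domain of linear utilities.

### 1.1 Our contributions

We first consider rules that output one objective, possibly at random, for use on any feasible set. With at least three objectives, such a rule is strategyproof on every feasible set only if it mixes dictatorships with a constant (Proposition 1). This motivates mechanisms that are designed for a given feasible set.

We then study those mechanisms when weights may point in any direction. Every one is an almost-everywhere limit of strategyproof mechanisms in which stakeholders interact only through votes on pairwise comparisons (Theorem 2). The votes cannot always be taken to be monotone, so the direct analogue of Gibbard's theorem is false (Proposition 3). Nevertheless, we obtain a *reflection theorem* (Theorem 4) that can replace it in welfare analysis. For nonnegative outcomes, it bounds each coordinate of the outcome, almost everywhere, by twice that of a feasible rule with no interaction between stakeholders.

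Finally, we consider dividing a fixed supply, such as a year's donor organs among $d$ patient groups. This problem is equivalent to choosing a lottery over $d$ alternatives. Here nonnegative weights already express every linear preference, so the structure theorems apply. We determine the optimal welfare guarantee, up to constants, for every $\ell_p$ normalization (Theorem 5).

| Normalization | Earlier guarantee | Earlier impossibility, all mechanisms | This paper |
|---|---|---|---|
| Unit-sum | $\Omega(1/\sqrt{d\log d})$ | $O(1/\sqrt d)$ | $\Theta(1/\sqrt{d\log d})$ |
| Euclidean | | | $\Theta(d^{-3/5})$ |
| Unit-range | $\Omega(d^{-2/3})$ | $O(\log\log d/\log d)$ | $\Theta(d^{-2/3})$ |

*Table 1: Fraction of optimal welfare that a strategyproof mechanism can guarantee when dividing a fixed supply. Earlier bounds are the best we know of. Our impossibility bounds assume at least $d$ stakeholders.*

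> When at least $d$ stakeholders divide a fixed supply, a rule that asks one random stakeholder for a ranking has the best worst-case welfare of any strategyproof mechanism, up to a constant factor.

### 1.2 Related work

Gibbard (1978) extended his analysis to game forms with finitely many strategies. Hylland (1980) showed that strategyproof cardinal rules satisfying unanimity are random dictatorships when there are at least three alternatives; see also Dutta et al. (2007). Barberà et al. (1998) showed that twice continuously differentiable strategyproof rules are mixtures of single-stakeholder rules. Smoothness excludes even majority voting. We also work with derivatives, but take them after Gaussian smoothing, which makes them available for every mechanism.

Filos-Ratsikas and Miltersen (2014) studied truthful welfare maximization with unit-range utilities. They proved an $O(d^{-2/3})$ bound for ordinal mechanisms using Gibbard's theorem, and the much weaker bound in Table 1 for general mechanisms. Lee (2019) matched the ordinal bound. For unit-sum utilities, the harmonic rule of Boutilier et al. (2015) achieves $\Omega(1/\sqrt{d\log d})$. Bhaskar et al. (2018) showed that this is the optimal order for truthful ordinal mechanisms, and Bhaskar and Ghosh (2018) proved $O(1/\sqrt d)$ for cardinal ones. Our matching mechanism and hard profiles adapt ideas from these papers. The new step is to make such profiles work against every strategyproof mechanism.

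Recent work on linear social choice addresses other requirements, including few queries per voter (Ge et al., 2026) and proportionality of the aggregate scoring vector (Baharav et al., 2026).

## 2 Utility functions and mechanisms

There are $m$ stakeholders. A *frontier* $P$ is a nonempty compact convex set of feasible outcomes. A stakeholder with weight vector $u_i$ has utility $\langle u_i,x\rangle$ for outcome $x$. Given a domain $\mathcal U$ of weight vectors, a *mechanism* is a map $f:\mathcal U^m\to P$. It is *strategyproof* if
$$\langle u_i,f(u)\rangle\ \ge\ \langle u_i,f(v,u_{-i})\rangle\qquad\text{for all }i,\ u\in\mathcal U^m,\ v\in\mathcal U .$$
We identify a lottery with its expected outcome. The definition therefore covers randomized mechanisms that are truthful in expectation.

To measure welfare we use the domain $\mathcal W_p=\{w\in\mathbb R^d_{\ge0}:\|w\|_p=1\}$, where $1\le p\le\infty$. Zilberstein et al. work with $p=1$ and $p=2$. *Unit-range* weights are the members of $\mathcal W_\infty$ that have a zero entry. Let $\bar w=\frac1m\sum_iw_i$. The *competitive ratio* of $f$ is
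$$\inf_{w}\ \frac{\langle\bar w,f(w)\rangle}{\max_{x\in P}\langle\bar w,x\rangle}.$$
Its reciprocal is often called the distortion. The frontier for dividing a fixed supply is the simplex $\Delta_d=\{x\in\mathbb R^d_{\ge0}:\sum_ax_a=1\}$.

### 2.1 A motivating impossibility

An *aggregation rule* maps each profile $w\in\mathcal W_p^m$ to a Borel probability measure $\nu(w)$ on $\mathcal W_p$. On a frontier $P$, it induces the mechanism that draws an objective from $\nu(w)$ and maximizes it over $P$, with a fixed Borel tie-breaking rule.

**Proposition 1 (Frontier-agnostic aggregation).** *Let $d\ge3$. An aggregation rule induces a strategyproof mechanism on every frontier $P\subseteq[0,1]^d$ if and only if*
$$\nu(w)=\nu_0+\sum_i\lambda_i\delta_{w_i}$$
*for a fixed nonnegative measure $\nu_0$ and fixed $\lambda_i\ge0$. If $m\ge d$, every such rule has competitive ratio $O(1/d)$ on $\Delta_d$.*

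All proofs appear in Appendix A. The proposition is in the tradition of the Arrovian theorems of Kalai et al. (1979) and McLennan (1980). Dividing the supply equally already achieves ratio $1/d$. To obtain a better order from the survey, a strategyproof mechanism must take the frontier into account.

### 2.2 Unrestricted weights and normalization

The *unrestricted domain* in $\mathbb R^n$ is $\mathcal U=\mathbb R^n\setminus\{0\}$. A mechanism on $\Delta_d$ can be viewed as a mechanism on this domain with $n=d-1$. Let $V=\{v\in\mathbb R^d:\sum_av_a=0\}$, and for nonzero $v\in V$ define
$$\iota(v)=\frac{v-(\min_av_a)\mathbf 1}{\|v-(\min_av_a)\mathbf 1\|_p}\in\mathcal W_p .$$
The vectors $v$ and $\iota(v)$ order $\Delta_d$ in the same way. Hence, if $f$ is strategyproof, so is $v\mapsto f(\iota(v_1),\dots,\iota(v_m))-\mathbf 1/d$, which takes values in $V$. This construction only evaluates $f$ at weights that have a zero entry.

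## 3 Decomposing strategyproof mechanisms

Throughout this section the domain is unrestricted and $P\subseteq\mathbb R^n$ is an arbitrary frontier. Let $\sigma$ be the uniform probability measure on the unit sphere.

### 3.1 A representation by pairwise votes

A unit vector $z$ specifies a pairwise comparison, namely whether a stakeholder prefers $x+z$ to $x$. A map is in *vote form* if it can be written as
$$f(u)=\sum_{i=1}^m\phi_i(u_i)+\int g\big(z,\{i:\langle z,u_i\rangle>0\}\big)\,z\,d\sigma(z),\tag{1}$$
where each $\phi_i:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ is continuous and invariant under positive scaling, and $g(\cdot,S)$ is a real polynomial for each $S\subseteq[m]$. The vote on $z$ moves the outcome along $z$, by an amount that depends only on who is in favor.

**Theorem 2 (Representation).** *Every strategyproof mechanism $f:(\mathbb R^n\setminus\{0\})^m\to P$ is the almost-everywhere limit of strategyproof mechanisms $f_N$ in vote form. The values of $f_N$ lie within distance $\epsilon_N$ of $P$, where $\epsilon_N\to0$.*

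The proof expands $f$ in Hermite polynomials. Strategyproofness makes $f$ a gradient in each stakeholder's report, so every coefficient is a fully symmetric tensor. Invariance under scaling gives one recurrence per stakeholder between these tensors and their traces. By symmetry, a trace does not depend on whose indices are contracted. The recurrences of different stakeholders are therefore coupled, and the only interactions that satisfy them are votes.

The theorem does not say that more support for $z$ moves the outcome further along $z$. Call a map a *Gibbard mechanism* if it is a finite sum of terms of two kinds:

- strategyproof maps that depend on one stakeholder;
- votes $g(\{i:\langle z,u_i\rangle>0\})\,z$, where $z$ is a unit vector and $g$ is nondecreasing under inclusion.

These do not suffice, even in the limit.

**Proposition 3 (Monotone votes are not enough).** *Let $m=2$ and let $P\subseteq\mathbb R^3$ have nonempty interior. Some strategyproof mechanism into $P$ on the unrestricted domain is not an almost-everywhere limit of Gibbard mechanisms with values within distance $1$ of $P$.*

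### 3.2 A reflection theorem

For a nonempty compact convex set $K$, let $\operatorname{top}_K(v)$ be the maximizer of $\langle v,\cdot\rangle$ over $K$. It is unique for almost every $v$. If $K_1+\dots+K_m\subseteq P$, then letting stakeholder $i$ choose from the menu $K_i$ gives a feasible, strategyproof mechanism
$$D(u)=\sum_{i=1}^m\operatorname{top}_{K_i}(u_i).$$

**Theorem 4 (Reflection).** *For every strategyproof mechanism $f:(\mathbb R^n\setminus\{0\})^m\to P$, there are nonempty compact convex sets with $K_1+\dots+K_m\subseteq P$ such that*
$$D(u)+D(-u)-f(u)\in P\qquad\text{for almost every }u.$$

The proof divides each vote among the stakeholders by marginal contributions, as in the Shapley (1953) value. This expresses $f(u)$ as a sum of choices from menus that depend on the profile. The sum of everyone's best and worst choices turns out to be the same for all of these menus.

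For mechanisms on $\Delta_d$, the theorem gives the coordinatewise bound $f(u)\le D(u)+D(-u)$ at almost every profile. No term on the right depends on two reports. This limits how well any strategyproof mechanism can detect what many reports have in common.

## 4 Welfare guarantees for dividing a fixed supply

**Theorem 5 (Optimal competitive ratio).** *Fix $p\in[1,\infty]$ and let $m\ge d\ge2$. The best competitive ratio of a strategyproof mechanism $f:\mathcal W_p^m\to\Delta_d$ is*
$$\Theta\Big(\frac1{\sqrt{d\log d}}\Big)\quad\text{if }p=1,\qquad\qquad\Theta\Big(d^{-\frac{2-1/p}{3-1/p}}\Big)\quad\text{if }p>1 .$$
*The constants depend only on $p$. The same bounds hold if every weight vector is required to have a zero entry.*

For the impossibility, we construct a group whose members share an interest in one objective. Each member also values several decoys equally with it. No single report distinguishes the shared objective from the decoys, so Theorem 4 bounds the share it can receive.

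The matching guarantee holds for every $m$ and is attained by Algorithm 1. Set $r=\lceil\sqrt{d/\log_2d}\,\rceil$ if $p=1$, and $r=\lceil d^{1/(3-1/p)}\rceil$ otherwise.

> **Algorithm 1: Random stakeholder, random rank**
> 1. With probability $1/2$, return the equal division $\mathbf 1/d$.
> 2. Otherwise, choose a stakeholder uniformly at random and elicit their ranking of the objectives.
> 3. Draw $j\in[r]$ with probability proportional to $j^{-1/p}$.
> 4. Give the whole supply to the objective they rank $j$th.

The algorithm asks $O(d\log d)$ pairwise comparisons in total.

## 5 Conclusions

We studied strategyproof aggregation of elicited linear utilities. With at least three objectives, a rule that must work on every frontier can only mix dictatorships and constants. For a given frontier and unrestricted weights, all interaction between stakeholders is a limit of signed pairwise votes. The resulting reflection theorem determines, up to constants, the optimal welfare guarantee for dividing a fixed supply under every $\ell_p$ normalization.

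Our welfare bounds are worst-case and asymptotic in $d$, so they do not estimate the loss in any particular survey. Our structure theorems also do not cover nonnegative weights on a curved frontier, where a stakeholder cannot report the opposite preference. Finding a substitute for the reflection theorem in that setting remains open.

## A Omitted proofs

### A.1 Proof of Proposition 1

We use the support theorem for the Radon transform (Helgason, 1999, Chapter I). In dimension at least two, a continuous compactly supported function that integrates to zero on every hyperplane missing a compact convex set vanishes outside that set.

Rules of the stated form are clearly strategyproof. For the converse, rescale all weights to $\mathcal W_1$, a convex body in an affine space of dimension $d-1\ge2$. Fix stakeholder $i$ and the other reports, and write $\nu_v$ for the output when $i$ reports $v$. For $v\ne v'$, let $\mu=\nu_v-\nu_{v'}$.

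Suppose $\ell=\langle z,\cdot\rangle$ has the same strict sign at $v$ and $v'$, and $\{\ell=0\}$ is null for both measures. Let $P$ be a segment parallel to $z$. The two incentive constraints force the same outcome at $v$ and $v'$, so $\mu(\ell>0)=0$.

Every affine function on $\mathcal W_1$ has the form $\langle z,\cdot\rangle$, and all but countably many hyperplanes in a parallel family are null. Hence every one-dimensional projection of $\mu$ is supported on the projection of the segment $[v,v']$. Convolve $\mu$ with a smooth bump of radius $t$, apply the support theorem to the closed $t$-neighborhood of the segment, and let $t\to0$. It follows that $\mu$ is supported on $[v,v']$.

Take $v''$ off the line through $v$ and $v'$. Since
$$\nu_v-\nu_{v'}=(\nu_v-\nu_{v''})+(\nu_{v''}-\nu_{v'}),$$
the measure $\mu$ is also supported on the other two sides of the triangle. It has total mass zero, so $\mu=\lambda(\delta_v-\delta_{v'})$ for some $\lambda$. Applied to any three distinct points, the displayed identity shows that $\lambda$ does not depend on $v$ or $v'$.

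Nor does $\lambda$ depend on the other reports. Indeed, $\lambda=\nu_v(\{v\})-\nu_{v'}(\{v\})$. Changing $w_j$ to $w_j'$ alters the output only at those two points, and we may choose $v$ different from both. Call the resulting constant $\lambda_i$.

Thus $\nu_0=\nu(w)-\sum_i\lambda_i\delta_{w_i}$ is independent of $w$. Taking distinct reports that are not atoms of $\nu_0$ shows that $\nu_0\ge0$ and $\lambda_i\ge0$.

For the welfare bound, relabel the objectives so that $\nu_0$ contributes at most $1/d$ to the share of objective $1$. Let $w_i$ be proportional to $e_1+2e_{a_i}$, where the $a_i$ cycle through $2,\dots,d$. No dictator selects objective $1$. We have $\bar w_1\ge1/3$ and $\bar w_a=O(1/d)$ for $a\ge2$, so the ratio is $O(1/d)$. ∎

### A.2 Proof of Theorem 2

**Step 1: regularity.** By strategyproofness,
$$h_i(u):=\langle u_i,f(u)\rangle=\sup_v\langle u_i,f(v,u_{-i})\rangle .$$
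As a function of $u_i$, this is the support function of a bounded set, and $f(u)$ is a subgradient. Thus $f=\nabla_ih_i$ wherever this gradient exists. For each $u_{-i}$, it exists for almost every $u_i$ and is invariant under positive scaling of $u_i$.

We show by induction on $m$ that $f$ is Lebesgue measurable. The case $m=0$ is trivial. The function $h_1$ is continuous in $u_1$ and, by induction, measurable in $u_{-1}$. It is therefore jointly measurable, and so are its one-sided partial derivatives in $u_1$. By Tonelli's theorem, the left and right derivatives agree almost everywhere, and there they give $f$.

**Step 2: two identities.** Let $G=(G_1,\dots,G_m)$ consist of independent standard Gaussian vectors. Define the smooth map $F(u)=\mathbb E f(u+G)$. For $\mathbf k\in\mathbb Z_{\ge0}^m$, let
$$C^{\mathbf k}=\nabla_1^{k_1}\cdots\nabla_m^{k_m}F(0).$$
This tensor has $|\mathbf k|=\sum_ik_i$ derivative indices and one output index. Up to normalization, the entries of these tensors are the Hermite coefficients of $f$. They determine a bounded measurable map almost everywhere.

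The map $F$ is the gradient in $u_i$ of $\mathbb E\,h_i(u+G)$, so $\nabla_iF$ is a symmetric matrix for every $i$. Hence $C^{\mathbf k}$ is unchanged when the output index is exchanged with any derivative index. These transpositions generate all permutations, so **$C^{\mathbf k}$ is fully symmetric**. In particular, its trace $\operatorname{tr}C^{\mathbf k}$ does not depend on which two indices are contracted.

By scale invariance, $F(u)=\mathbb E f(tu_i+tG_i,\,u_{-i}+G_{-i})$ for all $t>0$. Differentiating the Gaussian kernel at $t=1$ gives
$$\sum_{a=1}^n\Big(u_{i,a}\frac{\partial F}{\partial u_{i,a}}+\frac{\partial^2F}{\partial u_{i,a}^2}\Big)=0 .$$
Applying $\nabla_1^{k_1}\cdots\nabla_m^{k_m}$ at the origin yields
$$\operatorname{tr}C^{\mathbf k+2\mathbf e_i}=-k_i\,C^{\mathbf k}\qquad\text{for all }\mathbf k\text{ and }i.\tag{2}$$

**Step 3: even interactions vanish.** Suppose $i\ne j$, $k_i\ge2$, and $k_j\ge1$. Using (2) once for $j$ and once for $i$,
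$$k_j\,C^{\mathbf k}=-\operatorname{tr}C^{\mathbf k+2\mathbf e_j}=(k_i-2)\,C^{\mathbf k+2\mathbf e_j-2\mathbf e_i}.$$
Induction on $k_i$ shows that $C^{\mathbf k}=0$ whenever $k_i$ is even. So if $\mathbf k$ has at least two nonzero entries, then $C^{\mathbf k}=0$ unless all its nonzero entries are odd.

**Step 4: odd interactions are moments.** Let $\psi(t)=\mathbb E\operatorname{sgn}(t+\zeta)$ for a standard normal $\zeta$, and let $\kappa_k=\psi^{(k)}(0)$. Since $\psi''=-t\psi'$, we have $\kappa_{k+2}=-k\kappa_k$. Moreover, $\kappa_k\neq0$ exactly when $k$ is odd.

Fix $S\subseteq[m]$ with $|S|\ge2$. For $\mathbf k$ that is odd on $S$ and zero elsewhere, put $M^{\mathbf k}=C^{\mathbf k}/\prod_{i\in S}\kappa_{k_i}$. By (2), $\operatorname{tr}M^{\mathbf k+2\mathbf e_i}=M^{\mathbf k}$ for each $i\in S$. Therefore, for $i,j\in S$,
$$M^{\mathbf k+2\mathbf e_i}=\operatorname{tr}M^{\mathbf k+2\mathbf e_i+2\mathbf e_j}=M^{\mathbf k+2\mathbf e_j}.$$
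Thus $M^{\mathbf k}$ depends only on $S$ and its order $\ell=|\mathbf k|+1$. Denote it by $M_{S,\ell}$, for $\ell\in\{|S|+1,|S|+3,\dots\}$.

We define a linear functional $L_S$ on polynomial functions on the sphere. A polynomial of the same parity as $|S|+1$ agrees on the sphere with a unique homogeneous polynomial $\langle Q,z^{\otimes\ell}\rangle$ of each sufficiently large degree $\ell$ of that parity. Assign it the value $\langle Q,M_{S,\ell}\rangle$. This is well defined because $M_{S,\ell}$ is symmetric and $\operatorname{tr}M_{S,\ell+2}=M_{S,\ell}$. Let $L_S$ vanish on polynomials of the other parity.

Together with Step 3, this shows that every $\mathbf k$ with support $S$ satisfies
$$C^{\mathbf k}=\Big(\prod_{i\in S}\kappa_{k_i}\Big)\,L_S\big(z^{\otimes(|\mathbf k|+1)}\big).\tag{3}$$
For comparison, let $b$ be a bounded measurable function and consider
$$\Gamma_{S,b}(u)=\int b(z)\prod_{i\in S}\operatorname{sgn}\langle z,u_i\rangle\;z\,d\sigma(z).$$
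Gaussian smoothing replaces each $\operatorname{sgn}$ by $\psi$. So the tensors of $\Gamma_{S,b}$ vanish unless $\mathbf k$ has support $S$. In that case they are given by (3), with $L_S$ replaced by $q\mapsto\int qb\,d\sigma$.

The tensors for which $\mathbf k$ has at most one nonzero entry are those of $\sum_i\phi_i(u_i)$, where
$$\phi_i(v)=\mathbb E f(v,G_{-i})-(1-1/m)\,\mathbb E f(G).$$
All other tensors of this sum vanish. Each $\phi_i$ is a one-stakeholder strategyproof mechanism. By Step 1 it has a bounded, scale-invariant Borel version, which we use.

**Step 5: averaging over rotations.** Let $\rho_N(R)\propto(n+\operatorname{tr}R)^N$ be a probability density with respect to Haar measure on the orthogonal group. It concentrates at the identity as $N\to\infty$. For bounded measurable maps $f$ and scalar polynomials $q$, define
$$(\mathcal T_Nf)(u)=\int\rho_N(R)\,R\,f(R^{-1}u_1,\dots,R^{-1}u_m)\,dR,\qquad(T_Nq)(z)=\int\rho_N(R)\,q(Rz)\,dR .$$
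The first integral is defined for almost every $u$. The tensors of $\mathcal T_Nf$ are $\int\rho_N(R)R^{\otimes(|\mathbf k|+1)}C^{\mathbf k}\,dR$. They therefore satisfy (3) with $L_S\circ T_N$ in place of $L_S$.

Fix a unit vector $e$. For orthogonal $U$,
$$(T_Nq)(Ue)=\int\rho_N(RU^{\top})\,q(Re)\,dR$$
is a polynomial of degree at most $N$ in the entries of $U$. So $T_N$ has finite rank. It also maps the spherical harmonics of each degree to harmonics of that degree. Hence it annihilates all harmonics of sufficiently high degree. Consequently, $L_S\circ T_N$ is integration against some polynomial $b_{S,N}$.

Comparing tensors, we find that $\mathcal T_Nf$ agrees almost everywhere with
$$f_N(u)=\sum_i(\mathcal T_N\phi_i)(u_i)+\sum_{|S|\ge2}\Gamma_{S,b_{S,N}}(u).$$
The map $\mathcal T_N\phi_i$ is scale-invariant. It is continuous because its value at $Ue$ is $\int\rho_N(UR)\,UR\,\phi_i(R^{-1}e)\,dR$. Thus $f_N$ is in vote form, with
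$$g(z,A)=\sum_{|S|\ge2}(-1)^{|S\setminus A|}\,b_{S,N}(z).$$
By dominated convergence, $f_N$ is continuous on the whole domain.

Each rotated copy of $f$ is strategyproof. So $f_N$ satisfies the incentive constraints for almost every $(u,v)$, and by continuity for all of them. In the same way, all values of $f_N$ lie within
$$\epsilon_N=\max_{x\in P}\|x\|_2\int\rho_N(R)\,\|R-I\|\,dR$$
of $P$, and $\epsilon_N\to0$. Finally, rotations act strongly continuously on $L^2$ of the Gaussian measure, so $f_N\to f$ in that space. A subsequence converges almost everywhere. ∎

### A.3 Proof of Proposition 3

Write $s_i=\operatorname{sgn}\langle z,u_i\rangle$ and $\Lambda=\operatorname{diam}P+2$. Off a null set, a monotone vote has the form $(a_0+a_1s_1+a_2s_2+bs_1s_2)z$ with $a_1,a_2\ge|b|$. A Gibbard mechanism $f$ with values within distance $1$ of $P$ satisfies, for almost every unit vector $v$,
$$\Lambda\ge\langle v,f(v,v)-f(-v,-v)\rangle\ge\sum_{\text{votes}}2(a_1+a_2)\,|\langle z,v\rangle| .$$
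The average of $|\langle z,v\rangle|$ over $v$ is $1/2$, so $\sum|b|\le\Lambda$. For odd polynomials $q$, the functional from Step 4 is $L_{\{1,2\}}(q)=\sum b\,q(z)$. Hence
$$|L_{\{1,2\}}(q)|\le\Lambda\max_{\|z\|_2=1}|q(z)|.\tag{4}$$
This bound passes to bounded almost-everywhere limits, because $L_{\{1,2\}}(q)$ is a finite linear combination of Hermite coefficients.

Let $P$ contain a ball of radius $\epsilon$, and set $B=3\Lambda/\epsilon$. Let $\chi(z)=z_1^3+z_2^3+z_3^3$ and $b_t(z)=\sin(t\chi(z))$. We claim that, for large $t$, a translate of
$$f(u)=\epsilon\int\big(s_1+s_2+B\,b_t(z)\,s_1s_2\big)\,z\,d\sigma(z)$$
is the required mechanism.

The cubic $\chi$ is irreducible, so it vanishes on no plane. On each great circle it is therefore a nonzero trigonometric polynomial with frequencies $1$ and $3$. Its first four derivatives along the circle cannot vanish together. By compactness, their largest absolute value is bounded below uniformly over all points and circles.

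Van der Corput's estimate (Stein, 1993, Chapter VIII) now shows that $e^{it\chi}$ has integral $O(t^{-1/4})$ over every arc of every great circle, uniformly. The same holds with the weight $\langle z,e\rangle^2$ for any unit vector $e$. Averaging over great circles also gives $\int b_t^2\,d\sigma\to1/2$.

For fixed $u_2$, the map $f(\cdot,u_2)/\epsilon$ is a constant plus the gradient of
$$H(v)=\int(1+Bb_ts_2)\,|\langle z,v\rangle|\,d\sigma(z).$$
Away from the origin, the distributional Hessian of $H$ is a positive multiple of $\|v\|_2^{-1}\int(1+Bb_ts_2)\,zz^\top$, integrated over the great circle orthogonal to $v$. For almost every $v$, the sign $s_2$ is constant on each of two half-circles. The estimate above makes this matrix positive semidefinite for all large $t$, uniformly in $v$ and $u_2$.

So $H$ is convex and positively homogeneous, which gives the incentive constraints of stakeholder $1$. Those of stakeholder $2$ follow by symmetry.

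Changing both reports to a unit vector $v$, one at a time, shows that
$$\langle v,f(u)\rangle\le\langle v,f(v,v)\rangle=\epsilon+\langle v,c\rangle,\qquad\text{where }c=\epsilon B\int b_t\,z\,d\sigma .$$
Hence the range of $f$ lies in a ball of radius $\epsilon$, and a translate of $f$ maps into $P$.

For this mechanism, $L_{\{1,2\}}(q)=\epsilon B\int qb_t\,d\sigma$. If (4) held, approximating $b_t$ uniformly by odd polynomials would give $3\int b_t^2\,d\sigma\le1$. This is false for large $t$. ∎

### A.4 Proof of Theorem 4

First suppose that $f$ is in vote form (1). By moving a constant into $\phi_1$, we may assume $g(z,\emptyset)=0$. For any tuple $\xi=(\xi_1,\dots,\xi_m)$ of distinct vectors, define
$$S_i^\xi(z)=\{j:\langle z,\xi_j-\xi_i\rangle>0\},\qquad\gamma_i^\xi(z)=g\big(z,S_i^\xi(z)\cup\{i\}\big)-g\big(z,S_i^\xi(z)\big),$$
and
$$t_i^\xi(v)=\phi_i(v)+\int_{\langle z,v\rangle>0}\gamma_i^\xi(z)\,z\,d\sigma(z).$$

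Suppose stakeholder $i$ reports $v$ and each $j\ne i$ reports $\xi_j-\xi_i$. By (1), the outcome is $t_i^\xi(v)$ plus a vector that does not depend on $v$. Let $K_i^\xi$ be the closed convex hull of the range of $t_i^\xi$. By strategyproofness, $t_i^\xi(v)$ maximizes $\langle v,\cdot\rangle$ over $K_i^\xi$.

For almost every $z$, the numbers $\langle z,\xi_i\rangle$ are distinct. Order the stakeholders by decreasing value of these numbers. The sum of $\gamma_i^\xi(z)$ over any initial segment $A$ of this order telescopes to $g(z,A)$. This has three consequences.

1. Taking $A=[m]$ gives $\sum_it_i^\xi(v)=f(v,\dots,v)\in P$. The support function of $\sum_iK_i^\xi$ is thus at most that of $P$, so $\sum_iK_i^\xi\subseteq P$.

2. Let $u$ be a profile with distinct entries and take $\xi=u$. The set $\{i:\langle z,u_i\rangle>0\}$ is an initial segment, so $f(u)=\sum_it_i^u(u_i)$.

3. For every profile $u$, the sum
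$$\sum_i\big(t_i^\xi(u_i)+t_i^\xi(-u_i)\big)=\sum_i\big(\phi_i(u_i)+\phi_i(-u_i)\big)+\int g(z,[m])\,z\,d\sigma(z)$$
does not depend on $\xi$.

Fix one tuple $\xi$. For every profile $u$ with distinct entries, these facts give
$$\sum_i\big(t_i^\xi(u_i)+t_i^\xi(-u_i)\big)-f(u)=\sum_it_i^u(-u_i)\in\sum_iK_i^u\subseteq P.\tag{5}$$
This proves the theorem for mechanisms in vote form, with $K_i=K_i^\xi$.

For general $f$, apply (5) to the mechanisms $f_N$ from Theorem 2, with the closed $\epsilon_N$-neighborhood $P_N$ of $P$ as the frontier. We obtain menus with $\sum_iK_{i,N}\subseteq P_N$. Translating the menus by vectors that sum to zero changes neither this inclusion nor the left side of (5). So we may assume $0\in K_{i,N}$ for $i\ge2$, which makes all the menus uniformly bounded.

By Blaschke's selection theorem, along a subsequence each $K_{i,N}$ converges to a compact convex set $K_i$, and $\sum_iK_i\subseteq P$. Whenever $\operatorname{top}_{K_i}(v)$ is unique, the maximizers over $K_{i,N}$ converge to it. For almost every $u$, we may therefore pass to the limit in (5). ∎

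### A.5 Proof of Theorem 5

Write $\theta=1/p\in[0,1]$.

**The guarantee of Algorithm 1.** The probability of selecting an objective is nonincreasing in its reported rank. By the rearrangement inequality, the algorithm is strategyproof.

Let $Z=\sum_{j\le r}j^{-\theta}$. Let $a$ be an optimal objective, $W=\bar w_a$ its welfare, and $j_i$ its rank for stakeholder $i$. Then
$$w_{i,a}\le j_i^{-\theta}\qquad\text{and}\qquad\|w_i\|_1\ge\max\{1,\ j_iw_{i,a}\}.$$
Suppose that $W\le1/r$, or that stakeholders with $j_i>r$ contribute at least half of $W$. In either case the equal division has welfare at least $rW/(2d)$. Otherwise, steps 2–4 select $a$ with probability at least
$$\frac1{mZ}\sum_{i:\,j_i\le r}w_{i,a}\ \ge\ \frac W{2Z}\ \ge\ \frac1{2rZ}.$$
The competitive ratio is therefore at least $\frac14\min\{r/d,\ 1/(rZ)\}$. We have $Z\le r^{1-\theta}/(1-\theta)$ if $\theta<1$, and $Z\le1+\ln d$ if $\theta=1$. The stated choices of $r$ give the claimed bounds.

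**Reduction to one symmetric menu.** The impossibility rests on the following lemma.

**Lemma A.1.** *Let $f$ be a strategyproof mechanism into $\Delta_d$ with competitive ratio $\beta$ on the weights in $\mathcal W_p$ that have a zero entry. There is a nonempty compact convex set $K\subseteq\Delta_d$, invariant under permutations of the coordinates, such that every profile $w$ of these weights satisfies*
$$\beta\max_a\bar w_a\le\Big\langle\bar w,\ \frac1m\sum_i(y_i^++y_i^-)\Big\rangle\tag{6}$$
*for some maximizers $y_i^+$ and minimizers $y_i^-$ of $\langle w_i,\cdot\rangle$ over $K$. Moreover, $y^\pm_{i,a}=y^\pm_{i,b}$ whenever $w_{i,a}=w_{i,b}$.*

*Proof.* Apply Theorem 4 to the mechanism on $V$ from Section 2.2, and translate each menu by $\mathbf 1/(dm)$. We obtain $\sum_iK_i\subseteq\Delta_d$ and, for almost every $v\in V^m$,
$$D(v)+D(-v)-f(\iota(v))\in\Delta_d ,$$
where $\iota$ is applied to each report. In particular, $f(\iota(v))\le D(v)+D(-v)$ coordinatewise.

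Let $\tilde f$ be the average of $f$ over all relabelings of stakeholders and objectives. Its competitive ratio is at least $\beta$. Let $K$ be the Minkowski average of the $d!$ coordinate permutations of $\sum_iK_i$. Maximizers add under Minkowski sums, so averaging the inequality gives
$$\tilde f(\iota(v))\le\frac1m\sum_i\big(\operatorname{top}_K(v_i)+\operatorname{top}_K(-v_i)\big)\qquad\text{for almost every }v.$$

Given $w$, let $v_i$ be the projection of $w_i$ onto $V$ plus $tG_i$, where the $G_i$ are independent standard Gaussians in $V$. The last inequality holds almost surely. Take its inner product with $\frac1m\sum_i\iota(v_i)$, apply the competitive ratio of $\tilde f$, and take expectations.

Now let $t\to0$ along a sequence on which each $\mathbb E\operatorname{top}_K(\pm v_i)$ converges, and call the limits $y_i^\pm$. Since $w_i$ has a zero entry, $\iota(v_i)\to w_i$, and bounded convergence gives (6). The limits are optimizers by continuity of the support function of $K$. A transposition of coordinates that fixes $w_i$ preserves both $K$ and the law of $v_i$, so it fixes $y_i^\pm$. ∎

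**The hard profiles.** We may assume that $d$ is large. We use an integer $r$ and a fraction $\alpha$, chosen below, that satisfy
$$2r<d,\qquad1/d\le\alpha\le1,\qquad\alpha r^{1-\theta}\le1 .$$
There are two kinds of stakeholders.

- Each of $\lceil\alpha m\rceil\le2\alpha m$ *special* stakeholders has weight $\Theta(r^{-\theta})$ on objective $1$ and on at most $2r-1$ other objectives, and weight zero elsewhere.
- Each remaining *ordinary* stakeholder has weight vector $e_a$ for some $a\ge2$.

Within each kind, assign the objectives other than $1$ cyclically from $2,\dots,d$. Since $m\ge d$,
$$\bar w_1=\Theta(\alpha r^{-\theta}),\qquad\bar w_a=O\Big(\frac{\alpha r^{1-\theta}+1}{d}+\frac1m\Big)=O(1/d)\quad\text{for }a\ge2 .$$

For an ordinary stakeholder, objective $1$ is one of $d-1$ objectives of equal weight, so $y_{i,1}^\pm\le1/(d-1)$. Suppose $y^\pm_{i,1}\le\eta$ for every special stakeholder. Then (6) gives
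$$\beta\,\bar w_1\le\bar w_1\Big(4\alpha\eta+\frac2{d-1}\Big)+O(1/d),$$
and hence
$$\beta=O\Big(\alpha\eta+\frac{r^\theta}{\alpha d}\Big).\tag{7}$$

*The case $p>1$.* Take $r=\lceil d^{1/(3-\theta)}\rceil$ and $\alpha=r^{\theta-1}$. Give each special stakeholder weight $r^{-\theta}$ on exactly $r$ objectives, including objective $1$. The equal-coordinates property allows $\eta=1/r$. By (7),
$$\beta=O\big(r^{\theta-2}+r/d\big)=O\big(d^{-(2-\theta)/(3-\theta)}\big).$$

*The case $p=1$.* Let $H(j)=\max_{x\in K}(x_1+\dots+x_j)$, which is nondecreasing with values in $[0,1]$. At least $\frac13\log_2d$ powers of two are at most $d^{1/3}$. So one of them, which we take as $r$, satisfies
$$H(2r)-H(r)\le\frac3{\log_2d}.$$
Give each special stakeholder weight $2/(3r)$ on a first block of $r$ objectives. Give them weight $1/(3r)$ on a disjoint second block of $r$ objectives that contains objective $1$.

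Let $\mu_1$ and $\mu_2$ be the masses of $y_i^+$ on the two blocks. Optimality of $y_i^+$ and symmetry of $K$ give
$$2\mu_1+\mu_2\ge2H(r)\qquad\text{and}\qquad\mu_1+\mu_2\le H(2r).$$
Thus $\mu_2\le2(H(2r)-H(r))$, and $y_{i,1}^+=\mu_2/r\le6/(r\log_2d)$.

The set $K$ contains $\mathbf 1/d$ by symmetry and convexity, so $\langle w_i,y_i^-\rangle\le1/d$. The second block alone contributes $y_{i,1}^-/3$ to this utility, so $y_{i,1}^-\le3/d$.

We may therefore take $\eta=O(1/(r\log d))$. Choose $\alpha=r\sqrt{(\log d)/d}$, which lies in $[1/d,1]$ for large $d$. Then (7) gives $\beta=O(1/\sqrt{d\log d})$. ∎
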